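\documentclass[11pt,oneside]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{Variance functions of natural exponential families\\ with roots of real multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A natural exponential family is determined by its variance function. Chen proved the conjecture of Bar-Lev, Bshouty and Enis that, for a positive integer $s$ and a non-real $u_1$, the function $a_0u|u-u_1|^{2s}$ is a variance function on $(0,\infty)$ exactly when $\Re(u_1)\le0$. We settle the question for every real $s$. The same criterion holds for all $s>1/2$. For $1/4<s<1/2$ the half-plane shrinks to an explicit sector, and for non-zero $s\le1/4$ no family exists. We also give necessary and sufficient conditions for products with any number of roots in three cases: the exponents sum to at most one; the roots are real; or the exponents are at least $1/2$ and the roots lie on one side of the imaginary axis.
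\end{abstract}

\section{Introduction}

Natural exponential families (NEFs) supply the error distributions of generalized linear models, where they are usually specified by the dependence of the variance on the mean. Consider a positive measure $\beta$ on $\R$, other than a point mass, whose Laplace transform $g(\theta)=\int e^{\theta x}\beta(dx)$ is finite on a set with non-empty interior $\Theta$. The NEF with basis $\beta$ consists of the laws $e^{\theta x}\beta(dx)/g(\theta)$, $\theta\in\Theta$. The mean $\mu=(\log g)'$ is an increasing bijection from $\Theta$ to an interval $U$, so the variance can be written as $\mu'(\theta)=v(\mu(\theta))$. The pair $(v,U)$ is the variance function (VF) of the family, and it determines the family \citep{Letac:1992}.

Deciding whether a given pair is a VF is difficult even for polynomials. Write $\R^+=(0,\infty)$ and let
\begin{equation}\label{eq:pair}
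v(u)=a_0u\left[(u-u_1)(u-\bar u_1)\right]^{s},\qquad a_0>0,\quad \Im(u_1)>0 .
\end{equation}
\cite{BBE:1992} conjectured that, for each positive integer $s$, $(v,\R^+)$ is a VF if and only if $\Re(u_1)\le0$. They checked this for $s\le3$, and \cite{Chen:2015} proved it in general. Our main result gives the answer for all real exponents.

\begin{theorem}\label{Thm:Main}
Let $v$ be given by \eqref{eq:pair} with $s\in\R$, and let $\psi=\arg u_1\in(0,\pi)$. Then $(v,\R^+)$ is a VF if and only if one of the following holds:
\begin{enumerate}
\item[(i)] $s\ge1/2$ and $\Re(u_1)\le0$;
\item[(ii)] $1/4<s<1/2$ and
\begin{equation}\label{eq:angle}
2\sin^2(\pi s)\int_0^\psi\frac{dt}{(\sin t)^{2s}}\ \ge\ \int_0^\pi\frac{dt}{(\sin t)^{2s}};
\end{equation}
\item[(iii)] $s=0$;
\item[(iv)] $s=1/2$, $\Re(u_1)>0$ and $1/a_0$ is an integer.
\end{enumerate}
The NEF is infinitely divisible in cases (i)--(iii), and is not in case (iv).
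\end{theorem}

Condition \eqref{eq:angle} says that $\psi$ is at least a critical angle. This angle tends to $\pi/2$ as $s\uparrow1/2$, equals $5\pi/6$ at $s=1/3$, and tends to $\pi$ as $s\downarrow1/4$. We call the functions in (iv) \emph{exceptional}.

For integer $s$, sufficiency comes from the theorem of \cite{Lev:1987} on absolutely monotone VFs; see also \cite{LM:1990} and, for recent developments, \cite{BLR:2024} and \cite{Lev:2026}. That theorem does not cover non-integer $s$, since a function absolutely monotone on $\R^+$ is the restriction of an entire function. Necessity for integer $s$ rests on the residue of $1/v$ at $u_1$, which is not defined at a branch point. The value $s=1/2$, including case (iv), is not new: there $v$ belongs to the Babel class, whose classification was completed by \cite{LMM:2002}. We take three ideas from earlier work. The passage to generating functions is from \cite{LM:1990}. The use of complex singularities of the mean as obstructions is from \cite{BBE:1991,BBE:1992}. The comparison of $v(u)$ with $v(-u)$ is from \cite{Chen:2015}. We combine them with classical tools for convex and starlike maps \citep{Duren:1983}.

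The proofs apply to any number of roots. We therefore study
\begin{equation}\label{eq:general}
v(u)=a_0u\prod_{j=1}^N|u-u_j|^{s_j},\qquad \sigma=\sum_{j=1}^Ns_j,
\end{equation}
where $a_0>0$, the $u_j$ are distinct points of $\C\setminus[0,\infty)$, the $s_j$ are positive, and the non-real roots come in conjugate pairs with equal exponents. Theorem~\ref{Thm:Half} extends the half-plane criterion to many roots. Theorem~\ref{Thm:Small} decides whether $(v,\R^+)$ is a VF whenever $\sigma\le1$, and Theorem~\ref{Thm:Real} does so whenever the roots are real. Each criterion is exact for every value of $a_0$. Theorem~\ref{Thm:Main} is deduced from the first two in Section~\ref{Sec:Main}. We do not obtain a criterion for every function \eqref{eq:general} with $\sigma>1$.

\section{Preliminaries on the mean function}

In this section the $s_j$ may be any non-zero real numbers. Let $D_r=\{z:|z|<r\}$, and write $f\succeq0$ if the Taylor coefficients of $f$ at $0$ are non-negative. We have $v(u)=cuh(u)$, where $c=a_0\prod_j|u_j|^{s_j}$ and, with principal powers,
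\[
h(u)=\prod_{j=1}^N(1-u/u_j)^{s_j}.
\]
On the plane cut along the rays $\{tu_j:t\ge1\}$ define
\[
Z(u)=u\exp\int_0^u\left(\frac1{h(t)}-1\right)\frac{dt}t,\qquad\text{so that}\qquad \frac{Z'(u)}{Z(u)}=\frac1{uh(u)} .
\]
This function maps $[0,\infty)$ increasingly onto an interval $[0,R)$ with $R\le\infty$. Its inverse $m(z)=z+\cdots$ is analytic near $[0,R)$ and does not depend on $a_0$. Put
\[
H(z)=\frac{zm'(z)}{m(z)}=h(m(z)),\qquad G(z)=\exp\left(\frac1c\int_0^z\frac{m(t)}t\,dt\right)=\sum_{n\ge0}G_nz^n .
\]
We keep the same letters for analytic continuations. If $\sigma\le0$, then $R=\infty$. If $\sigma>0$, then $R<\infty$ and $\log(R/Z(u))=\int_u^\infty dt/(th(t))\sim1/(\sigma h(u))$ as $u\to\infty$, that is,
\begin{equation}\label{eq:asymp}
\lim_{r\uparrow R}H(r)\log(R/r)=1/\sigma .
\end{equation}
Any power series $f(z)=z+\cdots$ satisfies
\begin{equation}\label{eq:exp}
f(z)=z\exp\int_0^z\left(\frac{tf'(t)}{f(t)}-1\right)\frac{dt}t .
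\end{equation}
Hence, if the coefficients of $zf'/f$ are non-negative through degree $n$, those of $f$ are non-negative through degree $n+1$.

\begin{lemma}\label{Lem:Series}
The pair $(v,\R^+)$ is a VF if and only if $G\succeq0$. In that case $G$ is analytic in $D_R$, and $m$ is meromorphic in $D_R$ with only simple poles. If $m\succeq0$, then $(v,\R^+)$ is the VF of an infinitely divisible NEF.
\end{lemma}

\begin{proof}
Suppose that $(v,\R^+)$ is a VF. The equation $\mu'=v(\mu)$ shows that $Z(\mu(\theta))$ is a positive multiple of $e^{c\theta}$. After tilting $\beta$ and multiplying it by a constant, we get $\mu(\theta)=m(e^{c\theta})$ and $g(\theta)=G(e^{c\theta})$ whenever $e^{c\theta}<R$. Uniqueness of Laplace transforms, applied for $\theta$ near $-\infty$, gives $\beta=\sum_nG_n\delta_{cn}$. So $G\succeq0$.

Conversely, let $G\succeq0$. By Pringsheim's theorem its radius of convergence is at least $R$. It is not larger, because $czG'/G=m$ tends to infinity as $z\uparrow R$. Thus $\sum_nG_n\delta_{cn}$ generates a NEF with VF $(v,\R^+)$, and the formula $m=czG'/G$ gives the claim on poles. Finally, $m\succeq0$ implies $\log G\succeq0$, so the members of the family are compound Poisson.
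\end{proof}

\begin{lemma}\label{Lem:Local}
If $m$ is meromorphic in $D_r$, then outside a discrete subset of $D_r$
\begin{equation}\label{eq:modulus}
|zm'|=|m|\prod_{j=1}^N|1-m/u_j|^{s_j}.
\end{equation}
Moreover, $m$ vanishes only at $0$; if $m$ has a pole of order $k$, then $k\sigma=1$; and if $m-u_j$ has a zero of order $k$, then $k(1-s_j)=1$.
\end{lemma}

\begin{proof}
The logarithms of the two sides of \eqref{eq:modulus} are harmonic outside a discrete set and agree near $0$, so they agree throughout. The other claims follow by comparing orders at a point $z\ne0$.
\end{proof}

\begin{lemma}\label{Lem:Cont}
Let $\log\Phi$ be harmonic on an open set $O$. Suppose that $f$ is analytic in $r/2<|z|<r$, takes its values in a compact subset of $O$, and satisfies $|zf'|=\Phi(f)$. Then $f$ extends analytically across the whole circle $|z|=r$, with values in $O$.
\end{lemma}

\begin{proof}
Near any point $z_1$ of the annulus we have $zf'=\phi(f)$, where $\phi$ is analytic with $|\phi|=\Phi$ on a disc in $O$ centred at $f(z_1)$. The radius of this disc and a bound for $|\phi|$ can be chosen independently of $z_1$. By Cauchy's existence theorem, $f$ extends with values in $O$ to a disc about $z_1$ of radius independent of $z_1$. Now let $z_1$ run over a circle close to $|z|=r$.
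\end{proof}

\section{Exponents not smaller than one half}

We first solve the case where $h$ is the square root of a quadratic, and then build the general solution from such solutions by composition. Let $Q(u)=1+2pu+q^2u^2$ with $p\in\R$ and $q\ge0$. Put $\alpha=(q+p)/2$, $\gamma=(q-p)/2$ and
\begin{equation}\label{eq:M}
M(z)=\frac z{(1-\alpha z)(1+\gamma z)},\qquad\text{so that}\qquad \frac1{M(z)}=\frac1z-p-\alpha\gamma z .
\end{equation}
Since $Q(M)/M^2=(1/M+p)^2+4\alpha\gamma=(1/z+\alpha\gamma z)^2$, we have near $0$
\begin{equation}\label{eq:sqrt}
\sqrt{Q(M(z))}=\frac{1+\alpha\gamma z^2}{(1-\alpha z)(1+\gamma z)}=\frac{zM'(z)}{M(z)} .
\end{equation}
Thus $m=M$ when $h=\sqrt Q$. Let $\Lambda=\log\sqrt{Q(M)}$. By \eqref{eq:sqrt}, the coefficient of $z^n/n$ in $\Lambda$ is $\alpha^n-\gamma^n$ for odd $n$, and $(\alpha^l-(-\gamma)^l)^2$ for $n=2l$. If $p\ge0$, then $|\gamma|\le\alpha$. Using \eqref{eq:exp}, we conclude that
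\begin{equation}\label{eq:Lambda}
\Lambda\succeq0\quad\text{and}\quad M\succeq0\qquad\text{when }p\ge0 .
\end{equation}

\begin{example}\label{Ex:Babel}
Take \eqref{eq:pair} with $s=1/2$ and $\Re(u_1)>0$. Then $h=\sqrt Q$ with $q=1/|u_1|$ and $p=-\Re(1/u_1)<0$. Hence $0<\alpha<\gamma$, $R=1/\alpha$ and
\[
G(z)=\left(\frac{1+\gamma z}{1-\alpha z}\right)^{1/a_0}.
\]
The point $-1/\gamma$ lies in $D_R$. So $G$ is analytic in $D_R$ only if $1/a_0$ is an integer, and then clearly $G\succeq0$. By Lemma~\ref{Lem:Series}, $(v,\R^+)$ is a VF exactly when $v$ is exceptional. The NEF is not infinitely divisible, since the member with $e^{c\theta}=1/\gamma$ has a characteristic function with a real zero.
\end{example}

\begin{theorem}\label{Thm:Half}
Let $v$ be given by \eqref{eq:general} with all $s_j\ge1/2$, and suppose that no two of the numbers $\Re(u_j)$ have strictly opposite signs. Then $(v,\R^+)$ is a VF if and only if either $\Re(u_j)\le0$ for all $j$, or $v$ is exceptional. In the first case the NEF is infinitely divisible.
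\end{theorem}

\begin{proof}
Suppose that $\Re(u_j)\le0$ for all $j$. Grouping conjugate roots gives $h=\prod_kQ_k^{t_k}$, where $t_k\ge1/2$ and each $Q_k$ has the above form with $p\ge0$; a real root corresponds to $q=0$. Let $M_k$ and $\Lambda_k$ be the functions attached to $Q_k$. Define power series $\zeta_k=z+\cdots$ and $\ell_k$ by
\[
m=M_k(\zeta_k),\qquad \ell_k=\log\sqrt{Q_k(m)}=\Lambda_k(\zeta_k).
\]
By \eqref{eq:sqrt} and the chain rule, $h(m)=\sqrt{Q_k(m)}\,z\zeta_k'/\zeta_k$. Therefore
\begin{equation}\label{eq:system}
\frac{z\zeta_k'}{\zeta_k}=\exp\Big((2t_k-1)\ell_k+\sum_{l\ne k}2t_l\ell_l\Big).
\end{equation}
Assume that every $\ell_k$ has non-negative coefficients through degree $n$, as is the case for $n=0$. By \eqref{eq:system} and \eqref{eq:exp}, every $\zeta_k$ has non-negative coefficients through degree $n+1$. By \eqref{eq:Lambda}, so has every $\ell_k=\Lambda_k(\zeta_k)$. Induction gives $\zeta_1\succeq0$, hence $m=M_1(\zeta_1)\succeq0$, and Lemma~\ref{Lem:Series} applies.

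Now suppose that $\Re(u_j)\ge0$ for all $j$, with at least one strict inequality. Then no root is real. So either $\sigma=1$, which is Example~\ref{Ex:Babel}, or $\sigma>1$. In the latter case let $R_-=|Z(-\infty)|$. As $h(-t)>h(t)$ for $t>0$,
\[
\log\frac R{R_-}=\int_0^\infty\left(\frac1{h(t)}-\frac1{h(-t)}\right)\frac{dt}t>0 ;
\]
this is the integral used by \cite{Chen:2015}. Thus $-R_-\in D_R$, while $m(z)\to-\infty$ as $z\downarrow-R_-$. If $(v,\R^+)$ were a VF, this point would be a simple pole of $m$, and Lemma~\ref{Lem:Local} would give $\sigma=1$.
\end{proof}

\section{Exponents with sum at most one}

Let $\sigma\le1$. The case $N=1$, $s_1=1$ is the negative binomial family and is covered by Theorem~\ref{Thm:Half}, so we assume that all $s_j<1$.

Put $w_j=1/u_j$. If $\sigma<1$, adjoin the point $w_0=0$ with exponent $s_0=1-\sigma$. We obtain points $w_j$, $j\in J$, with exponents in $(0,1)$ that sum to $1$. Their convex hull $K$ is a polygon or a segment, and we call its extreme points vertices. On $\C\setminus K$ there are unique analytic functions $\Pi$ and $\xi$ with
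\[
\Pi(w)=\prod_{j\in J}(w-w_j)^{s_j},\qquad \frac{\xi'}\xi=\frac1\Pi,\qquad \Pi(w)\sim\xi(w)\sim w\quad(w\to\infty).
\]
For large $|w|$ we have $\Pi(w)=wh(1/w)$ and $\xi(w)=1/Z(1/w)$. Since $s_j<1$, the function $\xi$ has a finite non-zero limit $\xi(w_j)$ at each vertex $w_j$.

The function $W=1/m$ satisfies $-zW'=\Pi(W)$ and $\xi(W(z))=1/z$ near $0$. In any disc $D_r$ where it is meromorphic, \eqref{eq:modulus} becomes
\begin{equation}\label{eq:modW}
|zW'|=\prod_{j\in J}|W-w_j|^{s_j}.
\end{equation}
Let $\rho\le\infty$ be the largest radius such that $W$ is analytic in $0<|z|<\rho$ and omits all the $w_j$, $j\in J$, there. For $w\in\C$ put
\[
H_w(z)=\frac{-zW'(z)}{W(z)-w},\qquad\text{so that}\quad H_w(0)=1\quad\text{and}\quad H_0=H.
\]

The plan is to show that $W$ maps $D_\rho$ onto the exterior of a convex set. When $R\le\rho$ this gives $\Re(H)>0$ in $D_R$. Then \eqref{eq:asymp} places at least half of the Herglotz measure of $H$ at the point $R$, which forces $H\succeq0$.

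\begin{proposition}\label{Prop:Convex}
The function $W$ is univalent in $D_\rho$. If $r\le\rho$ and $W$ omits $w$ in $D_r$, then $\Re(H_w)>0$ in $D_r$. Moreover, $1/\rho$ is the maximum of $|\xi(w_j)|$ over the vertices of $K$.
\end{proposition}

\begin{proof}
By \eqref{eq:modW}, $W'$ has no zero in $0<|z|<\rho$. Logarithmic differentiation of $-zW'=\Pi(W)$ gives, near $0$ and hence in $D_\rho$,
\begin{equation}\label{eq:curv}
P:=-\left(1+\frac{zW''}{W'}\right)=\sum_{j\in J}s_jH_{w_j},\qquad P(0)=1 .
\end{equation}
Let $r<\rho$ be such that $\Re(P)\ge0$ on $\overline{D_r}$, and let $\Gamma_r$ be the closed curve $t\mapsto W(re^{it})$. The argument of its tangent has derivative $-\Re(P)\le0$ and total change $-2\pi$. So $\Gamma_r$ is a convex Jordan curve, traversed clockwise. By the argument principle, $W$ maps $D_r$ bijectively onto the exterior of $\Gamma_r$, including $\infty$. A point $w$ inside $\Gamma_r$ lies on no tangent line, so
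\[
\Re\left(H_w(re^{it})\right)=-\frac d{dt}\arg\left(W(re^{it})-w\right)>0,
\]
and therefore $\Re(H_w)>0$ on $\overline{D_r}$. Each $w_j$ is omitted on $\overline{D_r}$ and so lies inside $\Gamma_r$. By \eqref{eq:curv}, $\Re(P)>0$ on $\overline{D_r}$.

The set of such $r$ is thus open in $(0,\rho)$. It is also closed and contains all small $r$, so it is all of $(0,\rho)$. This proves the first two claims. It also shows that the complement $C$ of $W(D_\rho)$ is compact and convex. Hence $K\subseteq C$, and $\xi(W(z))=1/z$ throughout $D_\rho$.

Let $w_j$ be a vertex. Choose $\nu$ with $|\nu|=1$ and $\Re((w_j-w_k)/\nu)\ge0$ for all $k\in J$. The ray $w=w_j+t\nu$, $t>0$, avoids $K$. On it $\Pi(w)/\nu=\prod_k((w-w_k)/\nu)^{s_k}$ with principal powers, and this product has positive real part. So $\frac d{dt}\log|\xi(w)|=\Re(\nu/\Pi(w))>0$. If $|\xi(w_j)|>1/\rho$, then $1/\xi$ maps the closed ray into $D_\rho$. The identity $W(1/\xi(w))=w$ then continues along the ray, and $W$ takes the value $w_j$ in $D_\rho$, which is false. Hence $|\xi(w_j)|\le1/\rho$, and in particular $\rho<\infty$.

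On $\rho/2<|z|<\rho$ the values of $W$ lie inside $\Gamma_{\rho/2}$ and so are bounded. If $K$ were contained in the interior of $C$, then Lemma~\ref{Lem:Cont} and \eqref{eq:modW} would contradict the maximality of $\rho$. The interior of $C$ is convex, so some vertex $w_j$ lies on $\partial C$. Choose $z_k\in D_\rho$ with $W(z_k)\to w_j$. Then $|z_k|\to\rho$, and $|\xi(w_j)|=1/\rho$.
\end{proof}

We use Herglotz's theorem in the following form \citep[Chapter 1]{Duren:1983}. If $f$ is analytic in $D_r$ with $\Re(f)>0$ and $f(0)=1$, then there is a probability measure $\lambda$ on $|\zeta|=r$ such that
\begin{equation}\label{eq:Herglotz}
f(z)=\int\frac{\zeta+z}{\zeta-z}\,\lambda(d\zeta),\qquad\text{and consequently}\qquad \lambda(\{\zeta\})=\lim_{x\uparrow1}\frac{1-x}2f(x\zeta).
\end{equation}

\begin{theorem}\label{Thm:Small}
Let $v$ be given by \eqref{eq:general} with $\sigma\le1$ and all $s_j<1$, and suppose that $v$ is not exceptional. Then $(v,\R^+)$ is a VF if and only if
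\begin{equation}\label{eq:vertex}
R\,|\xi(w_j)|\le1\qquad\text{for every vertex $w_j$ of $K$.}
\end{equation}
In that case the NEF is infinitely divisible, $\sigma\ge1/2$, and $\Re(u_j)\le0$ for all $j$.
\end{theorem}

\begin{proof}
By Proposition~\ref{Prop:Convex}, \eqref{eq:vertex} means that $R\le\rho$.

Suppose that $R\le\rho$. We have $W(r)\to0$ as $r\uparrow R$. If $W$ had a zero in $D_R$, it would take the values $W(r)$, for $r$ close to $R$, a second time near that zero. So $W$ omits $0$ in $D_R$ by univalence, and $\Re(H)>0$ there. By \eqref{eq:asymp} and \eqref{eq:Herglotz}, the Herglotz measure of $H$ satisfies $\lambda(\{R\})=1/(2\sigma)$. This forces $\sigma\ge1/2$. For $n\ge1$, the $n$th coefficient of $H$ is real and equals
\[
\frac2{R^n}\int\Re\left((R/\zeta)^n\right)\lambda(d\zeta)\ \ge\ \frac2{R^n}\big(2\lambda(\{R\})-1\big)=\frac2{R^n}\left(\frac1\sigma-1\right)\ge0 .
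\]
So $m\succeq0$ by \eqref{eq:exp}, and Lemma~\ref{Lem:Series} applies. For $0<r<R$ we also have $\Re(H_{w_j}(r))>0$ and $W'(r)<0$, whence $W(r)>\Re(w_j)$. Letting $r\uparrow R$ gives $\Re(u_j)\le0$.

Now suppose that $(v,\R^+)$ is a VF and $\rho<R$. By Lemmas~\ref{Lem:Series} and~\ref{Lem:Local}, $W$ is analytic in $0<|z|<R$. By maximality of $\rho$, some $W-w_j$ with $j\in J$ has a zero $z_0$ on $|z|=\rho$. Its order $k$ satisfies $k-1=ks_j>0$ by \eqref{eq:modW}, so $k\ge2$. Since $H_{w_j}(z)\sim kz_0/(z_0-z)$ at $z_0$, the Herglotz measure of $H_{w_j}$ in $D_\rho$ has mass $k/2$ at $z_0$. It must therefore be the unit mass at $z_0$. Integrating $H_{w_j}=(z_0+z)/(z_0-z)$ gives
\[
W-w_j=\frac{(1-z/z_0)^2}z,\qquad\text{hence}\qquad (zW')^2=(W-w_j)(W-w_j+4/z_0).
\]
So $\Pi^2$ is a quadratic polynomial with distinct roots. That is, there are just two points $w,w'$, each with exponent $1/2$. They are either conjugate or both in $(-\infty,0]$. Then $h=\sqrt Q$ with $p=-(w+w')/2$ and $q=\sqrt{ww'}$. By \eqref{eq:M}, $R=1/\alpha$ and $\rho=|z_0|=|\alpha\gamma|^{-1/2}$. The inequality $\rho<R$ gives $|\gamma|>\alpha$, so $p<0$. Hence $w,w'$ are conjugate with positive real part. Example~\ref{Ex:Babel} now shows that $v$ is exceptional, contrary to assumption.
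\end{proof}

\section{Proof of Theorem~\ref{Thm:Main}}\label{Sec:Main}

For $s\ge1/2$ the claims follow from Theorem~\ref{Thm:Half} and Example~\ref{Ex:Babel}. For $s=0$ we have a scaled Poisson family.

Let $s<0$, so that $R=\infty$. If $(v,\R^+)$ were a VF, then $m$ would be meromorphic in $\C$. Neither $2sk=1$ nor $k(1-s)=1$ has a positive integer solution $k$. By Lemma~\ref{Lem:Local}, $m$ would be a non-constant entire function omitting $u_1$ and $\bar u_1$. This contradicts Picard's theorem.

Let $0<s<1/2$. Inequality \eqref{eq:angle} fails if $s\le1/4$ or $\psi\le\pi/2$, and Theorem~\ref{Thm:Small} rules out a VF if $\psi<\pi/2$. It remains to prove that \eqref{eq:vertex} and \eqref{eq:angle} are equivalent for $\pi/2\le\psi<\pi$. Multiplying the random variable by a positive constant changes only $a_0$ and $|u_1|$, so we take $|u_1|=1$.

Then $K$ is the convex hull of $0$ and $e^{\pm i\psi}$. It does not meet $\R^+$, so $\xi(w)\to1/R$ as $w\downarrow0$. By symmetry, \eqref{eq:vertex} reduces to
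\[
\log\left(R|\xi(e^{i\psi})|\right)=\Re(L)\le0,\qquad L=\int_0^{e^{i\psi}}\frac{dw}{\Pi(w)},
\]
where the path runs in the sector $|w|<1$, $0<\arg w<\psi$. In this sector
\[
\Pi(w)=w^{1-2s}(1-e^{-i\psi}w)^s(1-e^{i\psi}w)^s
\]
with principal powers. Move the path to the radius $w=te^{i\psi}$ and expand the last factor. With $\mathrm B$ the beta function and $(a)_k$ the rising factorial,
\begin{align*}
L&=e^{2is\psi}\int_0^1t^{2s-1}(1-t)^{-s}(1-e^{2i\psi}t)^{-s}\,dt\\
&=\sum_{k\ge0}\frac{(s)_k}{k!}\,\mathrm B(2s+k,1-s)\,e^{2i(k+s)\psi}=s\,\mathrm B(2s,1-s)\,S(\psi),
\end{align*}
where
\[
S(\psi)=\sum_{k\ge0}\frac{(2s)_k}{k!}\,\frac{e^{2i(k+s)\psi}}{k+s}.
\]
These series converge absolutely because $2s<1$, so $S$ is continuous on $[0,\pi]$. The numbers $(2s)_k/k!$ decrease to $0$, so we may differentiate termwise on $(0,\pi)$:
\[
S'(\psi)=2ie^{2is\psi}(1-e^{2i\psi})^{-2s}=2ie^{i\pi s}(2\sin\psi)^{-2s}.
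\]
Thus $S(\psi)=S(0)+2ie^{i\pi s}I(\psi)$, where $I(\psi)=\int_0^\psi(2\sin t)^{-2s}dt$. The series shows that $S(\pi)=e^{2\pi is}S(0)$, which gives $S(0)=I(\pi)/\sin(\pi s)$. Therefore
\[
\sin(\pi s)\,\Re(S(\psi))=I(\pi)-2\sin^2(\pi s)\,I(\psi),
\]
and $\Re(L)\le0$ is exactly \eqref{eq:angle}. \qed

\medskip
For $s=1/3$ and $\psi=5\pi/6$, the triangle $K$ is equilateral and its vertices carry equal exponents. So $|\xi|$ has the same value at all three vertices, and equality holds in \eqref{eq:angle}. This gives the critical angle stated in the Introduction.

\section{Real roots with arbitrary positive exponents}

When $\sigma>1$, an atom of mass $1/(2\sigma)$ no longer controls the signs of the coefficients of $H$. For real roots we show instead that $\Im(m)$ decreases along almost all of each upper semicircle of radius close to $R$. We then use the classical integration by parts that makes the sine coefficients of a positive decreasing function non-negative.

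\begin{theorem}\label{Thm:Real}
Let $v(u)=a_0u\prod_{j=1}^N(u+b_j)^{s_j}$ with $a_0>0$, $0<b_1<\dots<b_N$ and all $s_j>0$. Then $(v,\R^+)$ is a VF if and only if
\begin{equation}\label{eq:pv}
\mathrm{p.v.}\int_{-b_1}^\infty\frac{du}{v(u)}\le0,
\end{equation}
where the principal value is taken at $0$ and the value $-\infty$ is allowed. In that case the NEF is infinitely divisible.
\end{theorem}

\begin{proof}
Let $R_1=\lim_{u\downarrow-b_1}|Z(u)|\le\infty$. The integral in \eqref{eq:pv} equals $c^{-1}\log(R/R_1)$, so \eqref{eq:pv} means that $R\le R_1$.

Suppose that $(v,\R^+)$ is a VF and $R_1<R$. Then $m(-R_1)=-b_1$, and Lemma~\ref{Lem:Local} gives $s_1\ge1/2$. Consequently
\[
\frac1{uh(u)}\le\frac1{u\sqrt{1+u/b_1}}=\frac d{du}\log\left|\frac{\sqrt{1+u/b_1}-1}{\sqrt{1+u/b_1}+1}\right|\qquad(u>-b_1,\ u\ne0).
\]
The right side has principal value integral $0$ over $(-b_1,\infty)$. So $R\le R_1$, a contradiction.

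Conversely, suppose that $R\le R_1$. If $\sigma<1$, then $K=[-1/b_1,0]$, the values of $|\xi|$ at its vertices are $1/R_1$ and $1/R$, and Theorem~\ref{Thm:Small} applies. From now on let $\sigma\ge1$.

\emph{Step 1: $m$ is analytic in $D_R$.} Let $\rho_1\le R$ be the largest radius such that $m$ is analytic in $D_{\rho_1}$ and omits $(-\infty,-b_1]$. There $Z(m(z))=z$, so $m$ is univalent. As its coefficients are real and $m'(0)=1$, we have $\Im(m)>0$ in the upper half of the disc. For $0<r<\rho_1$ and $0\le t\le\pi$ put
\[
y(t)=m(re^{it}),\qquad A(t)=\sum_js_j\arg(y(t)+b_j).
\]
Then $y'=iyh(y)$, and $A$ is an argument of $h(y)$ with $A(0)=0$ and $A>0$ on $(0,\pi)$. At a point of $(0,\pi)$ where $A=\pi/2$ we would have $y'=-|h(y)|y$, and so
\[
A'=-|h(y)|\sum_js_j\frac{b_j\Im(y)}{|y+b_j|^2}<0 .
\]
This is impossible at the first such point. Hence $0<A<\pi/2$ on $(0,\pi)$. Since $y'/y=ih(y)$, it follows that $|y|$ decreases and $\arg y$ increases.

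Assume that $\rho_1<R$. Then $m$ is bounded by $m(\rho_1)$ in $D_{\rho_1}$, and by univalence it is bounded away from $0$ for $|z|>\rho_1/2$. Since $\rho_1<R_1$, there is $x_0\in(0,b_1)$ with $Z(-x_0)=-\rho_1$, and $m>-x_0$ on the real diameter. By Lemma~\ref{Lem:Cont}, the maximality of $\rho_1$ and symmetry, there are points $z_k$ in the upper half of $D_{\rho_1}$ such that $|z_k|\to\rho_1$ and $m(z_k)$ tends to a point of $(-\infty,-b_1]$. Fix $x\in(x_0,b_1)$. For large $k$, the upper arc of $|z|=|z_k|$ from $z_k$ to $-|z_k|$ contains a point $z_k'$ with $|m(z_k')|=x$. As $\pi\ge\arg m(z_k')\ge\arg m(z_k)\to\pi$, we get $m(z_k')\to-x$. Hence $|Z(-x)|=\rho_1=|Z(-x_0)|$, although $|Z|$ is strictly monotone on $(-b_1,0)$. Therefore $\rho_1=R$.

\emph{Step 2: $m\succeq0$.} Let $r<R$, $\eta=\Im(y)$ and $A_1=A+\arg y$. On $(0,\pi)$ we have $0<A_1<3\pi/2$ and $\eta'=|yh(y)|\cos A_1$. Where $A_1=\pi/2$, the velocity $y'$ is real and negative. There $\arg y$ and each $\arg(y+b_j)$ have positive derivative, so $A_1'>0$. Thus, once $A_1$ exceeds $\pi/2$, it stays above $\pi/2$ and $\eta$ decreases.

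Put $\delta=\log(R/r)$ and $Y(\tau)=y(\delta\tau)/m(r)$, so that $Y'=i\delta Yh(m(r)Y)$ and $Y(0)=1$. By \eqref{eq:asymp}, as $r\uparrow R$ we have $m(r)=O(\delta^{-1/\sigma})$, and $\delta h(m(r)w)\to w^\sigma/\sigma$ locally uniformly in $w\in\C\setminus(-\infty,0]$. By continuous dependence of solutions, $Y(\tau)\to(1-i\tau)^{-1/\sigma}$, together with its derivative, uniformly on bounded intervals. In particular
\[
A_1(\delta\tau)\to(1+1/\sigma)\arctan\tau .
\]
Fix $T$ such that this limit exceeds $\pi/2$ at $\tau=T$. For $r$ close to $R$ we then have $\eta'\le0$ on $[\delta T,\pi]$, and $\eta'=O(m(r)/\delta)$ on $[0,\delta T]$. Let $m_n$ be the $n$th coefficient of $m$. Since $\eta(\pi)=0$,
\[
m_nr^n=\frac2\pi\int_0^\pi\eta(t)\sin nt\,dt=-\frac2{\pi n}\int_0^\pi(1-\cos nt)\,\eta'(t)\,dt\ \ge\ -C_1n\,\delta^{2-1/\sigma},
\]
with $C_1$ independent of $r$. Letting $r\uparrow R$ gives $m_n\ge0$, and Lemma~\ref{Lem:Series} finishes the proof.
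\end{proof}

\end{document}
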